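# The Exact Convergence Rate of Stochastic Gradient Descent under Heavy-Tailed Noise with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for non-convex stochastic gradient descent (SGD) under heavy-tailed gradient noise assume that the noise is conditionally unbiased and has a finite moment of order greater than one. We remove both assumptions. We ask only that a sum of $n$ consecutive noise vectors have scale at most $n^H$ and tail-index at least $\alpha$, for some $H\in[0,1)$ and $\alpha>0$. For objectives with a bounded, $\gamma$-Hölder gradient, we prove that $K$ steps of plain SGD reduce the mean squared gradient norm to order
$$K^{-\theta/(1+\theta)},\qquad \theta=(1-H)\min\Big\{\alpha,\ \frac{2\gamma}{1-H+\gamma H}\Big\},$$
with an explicit logarithmic factor when the two entries of the minimum agree. We give matching lower bounds, logarithm included, for every constant step-size. The result covers fractional stable noise, heavy-tailed Markovian data, sampling without replacement, and dependent noise with infinite mean. It follows from a general estimate in terms of the marginal laws of the noise sums. On the Hölder class, the noise term of that estimate is sharp for every stationary additive noise.

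## 1. Introduction

### 1.1 Context and motivation

Training a neural network requires minimizing a non-convex loss $f:\mathbb R^d\to\mathbb R$ from noisy gradients. The basic method is SGD,
$$w^{k+1}=w^k-\eta\big(\nabla f(w^k)+U_k\big),\tag{1}$$
with a deterministic initial point $w^0$, a step-size $\eta>0$ and gradient noise $U_k$. We measure its progress by
$$R_K\triangleq\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(w^k)\|^2\ \ge\ \min_{k<K}\mathbb E\|\nabla f(w^k)\|^2\ \ge\ \mathbb E\min_{k<K}\|\nabla f(w^k)\|^2 .\tag{2}$$

Şimşekli et al. (2019) observed heavy tails in the gradient noise of deep networks and modeled its coordinates as symmetric $\alpha$-stable ($\mathcal S\alpha\mathcal S$) variables. Their convergence result (Theorem 5 of that paper) concerns a $\gamma$-Hölder gradient with $\gamma<\alpha-1$. It assumes conditionally unbiased stochastic gradients with a bounded moment of order $1+\gamma$, and gives
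$$\min_{k<K}\mathbb E\|\nabla f(w^k)\|^2=\mathcal O\Big(\frac1{K\eta}+\eta^\gamma\Big).\tag{3}$$
Tuning $\eta$ yields the rate $K^{-\gamma/(1+\gamma)}$.

Later work has refined this result under a moment condition of order $p\in(1,2]$. Fatkhullin et al. (2025) showed that its rate is tight for SGD when $p=1+\gamma$. Yamada et al. (2026) removed the bound on the gradient for $1+\gamma\le p$ and allowed momentum, with the same exponent. For Lipschitz gradients, Liu (2026) and Fatkhullin et al. (2025) obtained the rate $K^{-(p-1)/p}$ in a weaker moment. In that case clipping and normalization are faster (Zhang et al., 2020; Liu and Zhou, 2025), but they change the algorithm.

All of these analyses require $(U_k)$ to be a martingale difference sequence. This fails when the data are visited in epochs or come from a Markov chain, and it does not follow from $\mathcal S\alpha\mathcal S$ marginals. They also require $\alpha>1$, and their exponents vanish as $\alpha\downarrow1$. Many of the tail-indices measured by Şimşekli et al. (2019) are close to $1$.

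Dependent noise has been studied under other restrictions. Lu et al. (2022) and Koloskova et al. (2023, 2024) control non-convex SGD through sums of consecutive errors. They assume a Lipschitz gradient, and sums that are bounded or square-integrable. Chandak et al. (2026) give convergence rates for stochastic approximation, treating heavy tails and long-range dependence in separate theorems. Sarkar et al. (2026) handle heavy-tailed Markovian noise with clipping, under the Polyak–Łojasiewicz condition.

### 1.2 Proposed framework

We describe the noise by two exponents. The *tail-index* $\alpha$ governs how often a sum of consecutive errors is exceptionally large. The *memory exponent* $H$ governs how the typical size $\sigma n^H$ of that sum grows with the number $n$ of terms. Independent stable noise has $H=1/\alpha$, so the martingale theory cannot separate the two effects.

A heuristic explains our result. At distance $s$ from a minimizer, a Hölder gradient can have size $Ms^\gamma$, and it then needs about $n_s=s^{1-\gamma}/(M\eta)$ steps to undo the displacement. In that time the noise creates a displacement of size $s$ with probability about $(\eta\sigma n_s^H/s)^\alpha$. One therefore expects a noise term of order
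$$\sum_{s\text{ dyadic}}(Ms^\gamma)^2\min\big\{1,(\eta\sigma n_s^H/s)^\alpha\big\}.$$
We prove that a sum of this form bounds the noise term for every non-convex objective in the class, and that a convex objective attains it.

The proof builds on virtual iterates (Mania et al., 2017) and on freezing the iterate within a window (Lu et al., 2022). Koloskova et al. (2023) restart their virtual sequence every $1/(M\eta)$ steps. This suits $\gamma=1$, where $n_s$ does not depend on $s$, but in our setting each displacement has its own time scale. We instead pull the virtual sequence toward the true one with a nonlinear force. We then compare the tails of their distance at consecutive scales, in the spirit of the good-$\lambda$ inequalities of Burkholder and Gundy (1970).

### 1.3 Contributions

- We prove a dimension-free convergence bound for plain SGD for all $\alpha>0$, $H\in[0,1)$ and $\gamma\in(0,1]$ (Theorem 2). It needs neither unbiasedness nor a finite mean. In the range $\gamma<\alpha-1$ of (3), it gives a strictly better exponent and needs no bound on the gradient.
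- We show that this rate is exact for constant step-sizes (Theorem 4). For $R_K$, the lower bound holds for each fractional stable noise individually. Over our class of noises, it holds for all three criteria in (2).
- We give an estimate for noise that follows no power law (Theorem 5). On the Hölder class, its noise term is sharp for every stationary additive noise.

Section 2 introduces the assumptions and gives examples. Section 3 states and discusses the results, and Section 4 lists open questions. The proofs are in the appendices.

## 2. Heavy-Tailed Noise with Memory

Fix $\gamma\in(0,1]$, $M,\Delta>0$ and $G\in(0,\infty]$, and put $\omega(t)\triangleq\min\{Mt^\gamma,G\}$.

**A1.** *The objective is differentiable, $f(w^0)-\inf f\le\Delta$, and $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ for all $x,y$.*

For $G=\infty$ this is Hölder continuity of the gradient. For $G<\infty$ it holds if, in addition, $\|\nabla f\|\le G/2$. Conversely, **A1** implies $\|\nabla f\|\le G$, because a differentiable function that is bounded below has $\inf\|\nabla f\|=0$.

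The noise may depend on the iterates. We therefore allow $U_j$, within a window starting at time $i$, to be replaced by a *frozen* version $U_{i,j}$. This means any family of random vectors with
$$\|U_j-U_{i,j}\|\le\omega(\|w^j-w^i\|),\qquad i\le j.\tag{4}$$
The choice $U_{i,j}=U_j$ is always allowed. Write $S_{i,n}\triangleq\sum_{j=i}^{i+n-1}U_{i,j}$.

**A2.** *There are $\alpha,\sigma>0$, $H\in[0,1)$ and a family satisfying (4) such that*
$$\mathbb P(\|S_{i,n}\|>t)\le(\sigma n^H/t)^\alpha\qquad\text{for all } i\ge0,\ n\ge1,\ t>0 .$$

We call the noise *additive* if the sequence $(U_k)$ is specified without reference to the iterates. For such noise we take $U_{i,j}=U_j$.

**Proposition 1.** *Assumption **A2** holds in each of the following cases, where $p\in(1,2]$.*

**(a) Martingale noise.** *$(U_k)$ is a martingale difference sequence with $\mathbb E\|U_k\|^p\le\sigma_0^p$. Then $(\alpha,H,\sigma)=(p,1/p,2\sigma_0)$.*

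**(b) Fractional stable noise.** *$U_k=X_{k+1}-X_k$, where the coordinates of $X$ are independent, non-degenerate, $H$-self-similar $\mathcal S\alpha\mathcal S$ processes with stationary increments, with $\alpha\in(0,2)$ and $H\in(0,1)$. Here $\sigma$ depends only on the law of $X_1$. Moreover, for some $c_0>0$,*
$$\mathbb P(\|S_{0,n}\|>\lambda\sigma n^H)\ge c_0\lambda^{-\alpha}\qquad\text{for all } n\ge1,\ \lambda\ge1.\tag{5}$$

**(c) Markovian data.** *$U_k=U(w^k,\xi_k)$, where $(\xi_k)$ is a stationary Markov chain with kernel $P$ and law $\pi$, and $\sup_\xi\|P^\tau(\xi,\cdot)-\pi\|_{\rm TV}\le1/4$ for an integer $\tau\ge1$. Each $U(\cdot,\xi)$ has modulus of continuity $\omega$, each $U(w,\cdot)$ has $\pi$-mean zero, and $\int\sup_w\|U(w,\xi)\|^p\,\pi(d\xi)\le\sigma_0^p$. Then $(\alpha,H,\sigma)=(p,1/p,C_p\tau^{1-1/p}\sigma_0)$.*

**(d) Sampling without replacement.** *$f$ is the average of finitely many losses $f^{(l)}$, each visited once per epoch in any order. Each $\nabla f^{(l)}-\nabla f$ has modulus $\omega$, and $\sum_l\|\nabla f^{(l)}-\nabla f\|\le\sigma_0$ everywhere. Then $H=0$, $\sigma=2\sigma_0$, and $\alpha$ is arbitrary.*

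Case (b) contains i.i.d. $\mathcal S\alpha\mathcal S$ noise with $\alpha>1$, for which $H=1/\alpha$. Every other pair $(\alpha,H)\in(0,2)\times(0,1)$ is realized by linear fractional stable motion (Samorodnitsky and Taqqu, 1994, Section 7.4). All these noises have the marginal law postulated by Şimşekli et al. (2019).

## 3. Convergence Analysis

### 3.1 The rate

Define
$$\kappa\triangleq1-H+\gamma H,\qquad \nu\triangleq\frac{\alpha\kappa}\gamma,\qquad \theta\triangleq(1-H)\min\Big\{\alpha,\frac{2\gamma}\kappa\Big\}.$$
For a step-size $\eta$, let
$$\varepsilon\triangleq\sigma^{\gamma/\kappa}(M\eta^\gamma)^{(1-H)/\kappa},\qquad
\Phi(\eta)\triangleq\begin{cases}\varepsilon^2,&\nu>2,\\ \varepsilon^2\big(1+\log(G/\varepsilon)\big),&\nu=2,\\ \varepsilon^\nu G^{2-\nu},&\nu<2.\end{cases}$$
Finally, let
$$\rho_K\triangleq\begin{cases}K^{-\theta/(1+\theta)},&\nu\ne2,\\ K^{-\theta/(1+\theta)}(\log K)^{1/(1+\theta)},&\nu=2,\end{cases}\qquad\quad\eta_K\triangleq\frac1{K\rho_K}.$$

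**Theorem 2.** *Assume **A1** and **A2**, with $G<\infty$ if $\nu\le2$. There are $c,C>0$, depending only on $(\alpha,H,\gamma)$, such that whenever $\varepsilon\le\min\{G,c\sigma\}$,*
$$R_K\le\frac{4\Delta}{K\eta}+C\,\Phi(\eta)\qquad\text{for all }K\ge1 .$$
*In particular, the step-size $\eta=\eta_K$ gives $R_K=\mathcal O(\rho_K)$.*

**Comparison with (3).** Take martingale noise with a bounded moment of order $p\in(1+\gamma,2]$. Such a $p$ exists for $\mathcal S\alpha\mathcal S$ noise of bounded scale whenever $\gamma<\alpha-1$. Then $\nu>2$, so $G=\infty$ is allowed, and the term $\eta^\gamma$ in (3) improves to $\eta^\theta$ with
$$\theta=\frac{2\gamma(p-1)}{\gamma+p-1}>\gamma .$$
The same exponent holds for Markovian data, to which (3) does not apply. At $p=1+\gamma$, Theorem 2 has a logarithm that the moment-based bounds do not have. The reason is that **A2** is only a tail bound, and Theorem 4 shows that the logarithm does occur for stable noise with $\alpha=1+\gamma$.

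**Rate versus tail-index.** When $\nu>2$, the exponent $\theta$ does not involve $\alpha$. In this regime, for $0<\delta\le\min\{G,\sigma\}$, choosing $\varepsilon$ to be a small multiple of $\delta$ gives $R_K\le\delta^2$ as soon as $K$ exceeds a constant multiple of
$$\frac{\Delta M^{1/\gamma}}{\delta^{1+1/\gamma}}\Big(\frac\sigma\delta\Big)^{1/(1-H)} .$$
For Markovian data this is linear in the mixing time $\tau$. When $\nu<2$, rare large excursions dominate and $\theta=\alpha(1-H)$.

**Rate versus memory.** The exponent $\theta$ is positive for every $\alpha>0$. For example, fractional noise with Cauchy marginals and $H=1/2$ gives the rate $K^{-1/3}$ for a bounded Lipschitz gradient, although the noise has no mean. This relies on partial cancellation between successive errors. Independent stable noise with $\alpha\le1$ has $H\ge1$ and is not covered. For sampling without replacement we obtain $K^{-2\gamma/(1+2\gamma)}$, which at $\gamma=1$ is the known rate $K^{-2/3}$ (Mishchenko et al., 2020).

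**Unbounded gradients.** If $G=\infty$ and $\nu\le2$, then $R_K$ may be infinite. Under a maximal form of **A2**, the rate still holds in probability.

**Corollary 3.** *Assume **A1** with $G=\infty$, and let $\nu\le2$. Suppose that **A2** holds with $U_{i,j}=U_j$ and with $\max_{l\le n}\|S_{i,l}\|$ in place of $\|S_{i,n}\|$. For each $\delta\in(0,1)$ there is $C_\delta$ such that, for all large $K$, SGD with $\eta=\eta_K$ satisfies*
$$\mathbb P\Big(\frac1K\sum_{k<K}\|\nabla f(w^k)\|^2>C_\delta\,\rho_K\Big)\le\delta .$$

The maximal condition holds in case (a) by Doob's inequality. When $\alpha H>1$ and $U_{i,j}=U_j$, it follows from **A2** after enlarging $\sigma$ (Billingsley, 1999, Theorem 10.2). For $\gamma=1$ and martingale noise with $p<2$, the corollary gives the exponent $(p-1)/p$ of Liu (2026) and Fatkhullin et al. (2025).

### 3.2 Matching lower bounds

**Theorem 4.** *Fix $(\alpha,H,\gamma,\sigma,M,G,\Delta)$, with $G<\infty$ if $\nu\le2$. The following statements hold for all $K\ge K_0$ and all $\eta>0$, with constants $K_0$ and $c>0$ that depend on neither $K$ nor $\eta$.*

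**(a)** *For every stationary additive noise satisfying (5), there is a convex $f$ satisfying **A1** with $R_K\ge c\rho_K$. Here $c$ also depends on $c_0$. If $\nu>2$, then (5) is needed only for $\lambda=1$.*

**(b)** *If $d\ge2$, there are a convex $f$ satisfying **A1** and an additive noise satisfying **A2** with $\mathbb E\min_{k<K}\|\nabla f(w^k)\|^2\ge c\rho_K$.*

Thus, under **A1** and **A2**, the worst-case rate of optimally tuned constant-step SGD is $\Theta(\rho_K)$ for each criterion in (2). For $R_K$, the same holds when the noise is any one of the processes in Proposition 1(b).

### 3.3 Noise without a power law

Theorems 2 and 4(a) are consequences of an estimate that does not use **A2**. Fix $K$, $\eta$ and a family satisfying (4). For $s>0$, define
$$B(s)\triangleq\max\Big\{\mathbb E\big[\omega(\eta\|S_{i,n}\|)\,\mathbb 1\{\eta\|S_{i,n}\|>s/100\}\big]:\ i+n<K,\ \ n\eta\,\omega(s)\le s\Big\},$$
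where $S_{i,0}=0$. Given $r>0$, put $s_m\triangleq2^mr$, $\omega_m\triangleq\omega(s_m)$ and
$$\Psi\triangleq\sum_{m\ge0}\omega_mB(s_m),\qquad \Psi^\circ\triangleq\sum_{m\ge0:\ Ms_m^\gamma\le G}\omega_mB(s_m).$$

**Theorem 5.** *There are $c,C>0$, depending only on $\gamma$, with the following properties.*

**(a)** *If **A1** holds and $\eta\,\omega(r)\le cr$, then for arbitrary noise*
$$R_K\le\frac{4\Delta}{K\eta}+C\big(\omega(r)^2+\Psi\big).$$

**(b)** *The convex function $h(x)\triangleq\frac13\int_0^{\|x\|}\omega(t)\,dt$, with $w^0=0$, satisfies **A1**. For every stationary additive noise, SGD on $h$ has $R_K\ge c\Psi^\circ$.*

For $G=\infty$ we have $\Psi^\circ=\Psi$. For stationary additive noise, the marginal laws of the noise sums then determine the worst case of $R_K$, up to constants and the two noise-independent terms in (a). If $\gamma<1$, one can choose $r$ so that $\omega(r)^2=\mathcal O(\eta^{2\gamma/(1-\gamma)})$.

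## 4. Conclusion and Open Problems

Plain SGD converges under heavy-tailed noise whenever the noise sums grow at a sublinear power rate and have a polynomial tail bound of any order. Its exact rate with a constant step-size depends on the memory exponent and the smoothness. It depends on the tail-index only when $\alpha\le2\gamma/(1-H+\gamma H)$. Several questions remain.

- Our lower bounds concern SGD with a constant step-size. We have not determined the optimal rate under **A2** for general schedules or for other algorithms.
- In Proposition 1(c) and (d), all samples share one modulus of continuity. It would be useful to allow moduli that are themselves heavy-tailed and dependent.
- We have not estimated $H$ on neural networks. Our results suggest measuring it along with $\alpha$.

## Appendix A. Proof of Theorem 5

Since $\omega$ is concave and $\omega(0)=0$, it is subadditive and $\omega(t)/t$ is non-increasing. With $C_\gamma\triangleq(1-2^{-\gamma})^{-1}$, summing a geometric series gives
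$$\sum_{m:\ Ms_m^\gamma\le t}Ms_m^\gamma\le C_\gamma t\qquad(t\ge0).\tag{6}$$
Let $u(x)\triangleq\omega(\|x\|)\,x/\|x\|$, with $u(0)=0$. Throughout, $J$ is uniform on $\{0,\dots,K-1\}$ and independent of everything else.

**Lemma 6.** *If $a=\max\{\|x\|,\|z\|\}>0$ and $t=\|x-z\|$, then*
$$\|u(x)-u(z)\|\le\min\{3\omega(t),\ 2t\,\omega(a)/a\}.$$

*Proof.* Say $a=\|x\|\ge b=\|z\|$, and write
$$u(x)-u(z)=\frac{\omega(a)}a(x-z)-\Big[u(z)-\frac{\omega(a)}az\Big].$$
The first term has norm $t\omega(a)/a$. Since $t/2\le a$, this is at most $2\omega(t/2)\le2\omega(t)$. The bracket has norm $\omega(b)-b\omega(a)/a\le(a-b)\omega(a)/a$. This is at most $t\omega(a)/a$, and also at most $\omega(a-b)\le\omega(t)$. ∎

### A.1 Proof of part (a)

Set $\Lambda\triangleq2\cdot10^4\sqrt{C_\gamma}$ and assume $\Lambda\eta\,\omega(r)\le r$. Write $g_k=\nabla f(w^k)$ and $\Gamma=\|g_J\|$, so that $R_K=\mathbb E\Gamma^2$.

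We may assume $\Psi<\infty$, and we first check that $R_K<\infty$. By (4), $S_{k,1}=U_k$. If $Y=\eta\|U_k\|$ lies in $[s_m,2s_m)$, then $\omega(Y)\le2\omega_m$. Hence $\mathbb E\,\omega(Y)^2\le\omega(r)^2+2\Psi$ for $k<K-1$. Since $\|g_{k+1}\|\le\|g_k\|+\omega(\eta\|g_k\|)+\omega(\eta\|U_k\|)$, induction shows that $g_0,\dots,g_{K-1}$ are square-integrable.

**Step 1: a virtual sequence.** Using the realized noise, define
$$x^0=0,\qquad x^{k+1}=x^k-\eta(v_k+U_k),\qquad v_k=\Lambda u(x^k).$$
Then $y^k=w^k-x^k$ satisfies $y^0=w^0$ and $y^{k+1}=y^k-\eta p_k$, where $p_k=g_k-v_k$. We use three facts:

- $\|\nabla f(y^k)-g_k\|\le\omega(\|x^k\|)\le\|v_k\|$;
- $\omega(t)\le\omega(r)(1+t/r)\le\omega(r)+t/(2\eta)$ for all $t\ge0$;
- $2\langle g_k,p_k\rangle=\|g_k\|^2+\|p_k\|^2-\|v_k\|^2$.

Integrating the gradient along the segment from $y^k$ to $y^{k+1}$ gives
$$\begin{aligned}
\frac{f(y^{k+1})-f(y^k)}\eta&\le-\langle\nabla f(y^k),p_k\rangle+\frac1\eta\int_0^{\eta\|p_k\|}\omega(t)\,dt\\
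&\le-\tfrac12\|g_k\|^2+\tfrac12\|v_k\|^2-\tfrac14\|p_k\|^2+\big(\|v_k\|+\omega(r)\big)\|p_k\|\\
&\le-\tfrac12\|g_k\|^2+\tfrac52\|v_k\|^2+2\omega(r)^2 .
\end{aligned}$$
We sum over $k$, use $f(y^K)\ge\inf f$, and take expectations:
$$R_K\le\frac{2\Delta}{K\eta}+4\omega(r)^2+5\Lambda^2\,\mathbb E\,\omega(\|x^J\|)^2 .\tag{7}$$

**Step 2: a deterministic estimate at one scale.** Fix $s\ge r$ and put
$$\mu=\Lambda\eta\,\omega(s)\le s,\qquad n=\lceil10s/\mu\rceil,\qquad\psi(t)=\min\{\omega(t),\ t\omega(s)/s\}.$$
Then $n\eta\,\omega(s)\le11s/\Lambda\le s$. Concavity and subadditivity give
$$\omega(s+t+t')\le\omega(s)+\psi(t)+t'\omega(s)/s\qquad(t,t'\ge0).\tag{8}$$
Fix $k<K$, let $i=\max\{k-n,0\}$, and put $D_j=\eta S_{i,j-i}$ for $i\le j\le k$. All sums over $j$ below run over $i\le j<k$.

*Claim.* We have $\|x^k\|\le6s$ whenever the following four conditions hold:

1. $\|x^i\|\le12s$;
2. $\|D_k\|\le s$;
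3. $\frac1n\sum_j\psi(\|D_j\|)\le\omega(s)/50$;
4. $\frac1n\sum_j\|g_j\|\le\Lambda^2\omega(s)/250$.

To prove the claim, let $E_j=U_j-U_{i,j}$ and
$$\mathcal D=\eta\sum_j\psi(\|D_j\|),\qquad\mathcal G=\eta\sum_j\|g_j\|,\qquad\mathcal E=\eta\sum_j\|E_j\|.$$
Conditions 3 and 4 give $\mathcal D\le s/(4\Lambda)$ and $\mathcal G\le\Lambda s/22$. By (1), $\|w^j-w^i\|\le\|D_j\|+\mathcal G+\mathcal E$. Hence (4) and (8) yield
$$\mathcal E\le\mathcal D+\frac{11}\Lambda(s+\mathcal G+\mathcal E)\le\mathcal D+s+\frac{\mathcal E}2,$$
so that $\mathcal E\le2\mathcal D+2s$.

Now let $z_j=x^j+D_j$. Then $z_i=x^i$ and $z_{j+1}=z_j-\Lambda\eta\,u(x^j)-\eta E_j$. There are two cases.

- If $\|z_j\|\ge s$, then $\mu\le\Lambda\eta\,\omega(\|z_j\|)\le\|z_j\|$, and so $\|z_j-\Lambda\eta\,u(z_j)\|\le\|z_j\|-\mu$. Lemma 6 gives $\|u(x^j)-u(z_j)\|\le3\psi(\|D_j\|)$.
- If $\|z_j\|<s$, then (8) gives $\Lambda\eta\|u(x^j)\|\le\mu+\Lambda\eta\,\psi(\|D_j\|)$.

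In both cases,
$$\|z_{j+1}\|\le\max\{\|z_j\|-\mu,\ 2s\}+3\Lambda\eta\,\psi(\|D_j\|)+\eta\|E_j\| .$$
By induction,
$$\|z_k\|\le\max\{\|x^i\|-(k-i)\mu,\ 2s\}+3\Lambda\mathcal D+\mathcal E .$$
The maximum equals $2s$. Indeed, either $i=0$ and $x^i=0$, or $(k-i)\mu=n\mu\ge10s$ and condition 1 applies. With condition 2 we conclude that $\|x^k\|\le5s+(3\Lambda+2)\mathcal D\le6s$, which proves the claim.

**Step 3: summing over scales.** Let $N(s)=\mathbb P(\|x^J\|>6s)$. We bound the probability that each condition fails, averaged over $k<K$.

1. Condition 1 cannot fail when $i=0$, and each $i>0$ arises from at most one $k$. It contributes at most $N(2s)$.
2. Condition 2 contributes at most $B(s)/\omega(s)$, by Markov's inequality.
3. We have $\psi(t)\le\omega(s)/100+\omega(t)\mathbb 1\{t>s/100\}$. So condition 3 contributes at most $100B(s)/\omega(s)$.
4. Put $t=\Lambda^2\omega(s)/500$. If condition 4 fails, then $\frac1n\sum_j\|g_j\|\mathbb 1\{\|g_j\|>t\}>t$. Each $j$ lies in at most $n$ windows, so the contribution is at most $\mathbb E[\Gamma\mathbb 1\{\Gamma>t\}]/t$.

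Taking $s=s_m$, the claim gives
$$\omega_m^2\big(N(s_m)-N(s_{m+1})\big)\le101\,\omega_mB(s_m)+\frac{500}{\Lambda^2}\,\mathbb E\Big[\Gamma\,\omega_m\mathbb 1\Big\{\omega_m<\frac{500\,\Gamma}{\Lambda^2}\Big\}\Big].$$
Since $\Gamma\le G$ and $\Lambda^2\ge500$, the indicator forces $\omega_m=Ms_m^\gamma$, so (6) applies to its sum over $m$. Splitting according to the events $\{6s_m<\|x^J\|\le12s_m\}$, we obtain
$$\mathbb E\,\omega(\|x^J\|)^2\le36\,\omega(r)^2+144\Big(101\,\Psi+\frac{500^2C_\gamma}{\Lambda^4}R_K\Big).$$
After substitution in (7), the coefficient of $R_K$ on the right is $1.8\cdot10^8C_\gamma/\Lambda^2<1/2$. As $R_K<\infty$, this term can be moved to the left, which proves (a). ∎

### A.2 Proof of part (b)

We have $\nabla h=u/3$, so $h$ satisfies **A1** by Lemma 6. Let $(w^k)$ be SGD on $h$, and put $V_j=\omega(\|w^j\|)=3\|\nabla h(w^j)\|$.

Fix $s>0$ and $1\le n\le K/2$ with $n\eta\,\omega(s)\le s$. For $i<K-n$, let $Y_i=\eta\|S_{i,n}\|$, and let a bar denote the average over $i\le j<i+n$. By (1),
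$$Y_i\le\|w^i\|+\|w^{i+n}\|+\frac s{\omega(s)}\bar V_i .$$
Put $Z_i=\max\{V_i,V_{i+n},\bar V_i\}$ and $W_j=V_j\mathbb 1\{V_j\ge\omega(s)/1200\}$.

Suppose that $Y_i>s/200$. Then one of the three terms above exceeds $s/600$, so $Z_i\ge\omega(s)/600$. It follows that
$$\omega(Y_i)\le V_i+V_{i+n}+\omega(s)+\bar V_i\le603\,Z_i\le603\,(W_i+W_{i+n}+2\bar W_i).$$
The last step uses $\bar V_i\le\omega(s)/1200+\bar W_i$. By stationarity, all $Y_i$ have the same law. Averaging over the $K-n\ge K/2$ values of $i$ gives
$$\mathbb E\big[\omega(Y_0)\mathbb 1\{Y_0>s/200\}\big]\le8\cdot603\ \mathbb EW_J .$$

Every window in the definition of $B(s)$ splits into two windows of length at most $K/2$. If $Y\le Y'+Y''$, then
$$\omega(Y)\mathbb 1\{Y>s/100\}\le2\omega(Y')\mathbb 1\{Y'>s/200\}+2\omega(Y'')\mathbb 1\{Y''>s/200\}.$$
Hence $B(s)\le32\cdot603\ \mathbb E[V_J\mathbb 1\{\omega(s)\le1200V_J\}]$. Take $s=s_m$, multiply by $\omega_m$, and sum using (6). This gives $\Psi^\circ\le C\,\mathbb EV_J^2=9CR_K$. ∎

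## Appendix B. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Take $r=(\varepsilon/M)^{1/\gamma}$, so that $\omega(r)=\varepsilon$, and put
$$n_m\triangleq\frac{s_m}{\eta\,\omega_m},\qquad q_m\triangleq\Big(\frac{\eta\sigma n_m^H}{s_m}\Big)^\alpha=\Big(\frac\sigma{\omega_mn_m^{1-H}}\Big)^\alpha .\tag{9}$$
The definition of $\varepsilon$ is equivalent to $n_0^{1-H}=\sigma/\varepsilon$, that is, to $q_0=1$. If $\varepsilon\le\sigma/\Lambda$, then $n_0\ge\Lambda$, so Theorem 5(a) applies.

Let $n\le n_m$ and $Y=\eta\|S_{i,n}\|$. For $l\ge m$, consider the event $\{s_l/100<Y\le s_{l+1}/100\}$. On it, $\omega(Y)\le\omega_l$. By **A2** and $n_m\le n_l$, its probability is at most $100^\alpha q_l$. Therefore
$$B(s_m)\le100^\alpha\sum_{l\ge m}\omega_lq_l,\qquad\Psi\le100^\alpha\sum_{l\ge0}\omega_lq_l\sum_{m\le l}\omega_m .\tag{10}$$

Let $\ell$ be the largest $l$ with $2^{\gamma l}\varepsilon\le G$, with $\ell=\infty$ if $G=\infty$. For $l\le\ell$,
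$$\omega_l=2^{\gamma l}\varepsilon,\qquad q_l=2^{-\alpha\kappa l}=2^{-\gamma\nu l},\qquad\sum_{m\le l}\omega_m\le C_\gamma\omega_l .$$
For $l=\ell+j$ with $j\ge1$,
$$\omega_l\le2\omega_\ell,\qquad q_l\le2^{-\alpha(1-H)j}q_\ell,\qquad\sum_{m\le l}\omega_m\le(C_\gamma+2j)\,\omega_\ell .$$
Since $H<1$, the terms with $l>\ell$ add up to at most $C\omega_\ell^2q_\ell$. Thus
$$\omega(r)^2+\Psi\le C\sum_{l\le\ell}\omega_l^2q_l=C\varepsilon^2\sum_{l\le\ell}2^{\gamma(2-\nu)l}\le C'\Phi(\eta).\tag{11}$$
This proves the first assertion.

For the second, $\varepsilon$ is proportional to $\eta^{\gamma(1-H)/\kappa}$. So, as $\eta\to0$, we have $\Phi(\eta)\asymp\eta^\theta$ if $\nu\ne2$, and $\Phi(\eta)\asymp\eta^\theta\log(1/\eta)$ if $\nu=2$. In both cases $\Phi(\eta_K)\asymp\rho_K=1/(K\eta_K)$. ∎

**Proof of Corollary 3.** Here $\theta=\alpha(1-H)$ and $K\eta^{1+\theta}\le1$. Fix $\bar s\ge1$ and let $\bar n=\lceil\bar s/(\eta\,\omega(\bar s))\rceil$. For large $K$ we have $\bar n\le\min\{K,\ 2\bar s/(\eta\,\omega(\bar s))\}$.

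Let $T$ be the first $j<K$ such that $\eta\|U_i+\dots+U_j\|>\bar s$ for some $i\in(j-\bar n,j]$, and set $T=K$ if there is none. Any such sum is a difference of two partial sums of a window of length $2\bar n$ that starts at a multiple of $\bar n$. The maximal condition gives
$$\mathbb P(T<K)\le\frac{2K}{\bar n}\Big(\frac{2\eta\sigma(2\bar n)^H}{\bar s}\Big)^\alpha\le CK\eta^{1+\theta}\,\bar s^{-\alpha\kappa},$$
with $C$ independent of $\bar s$ and $K$. Choose $\bar s$ so that $C\bar s^{-\alpha\kappa}\le\delta/2$.

Run (1) with the noise $\tilde U_j=U_j\mathbb 1\{j<T\}$. Its sums satisfy **A2**, by the maximal condition. Cutting a window into pieces of length at most $\bar n$ shows that, whenever $n\eta\,\omega(s)\le s$,
$$\eta\|\tilde S_{i,n}\|\le\bar s\,(1+n/\bar n)\le y(s)\triangleq\bar s+s\,\omega(\bar s)/\omega(s).$$
The function $y$ is non-decreasing, and $y(s)/s$ decreases to $0$. Choose $s'$, independent of $K$, with $y(s')\le s'/100$.

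Then $B(s)=0$ for $s\ge s'$, and only the indices with $s_l<s'$ contribute to (10). As in (11), $\omega(r)^2+\Psi=\mathcal O(\rho_K)$. By Theorem 5(a) and Markov's inequality, the average squared gradient of the modified run exceeds $C_\delta\rho_K$ with probability at most $\delta/2$, for a suitable $C_\delta$. The two runs agree on $\{T=K\}$. ∎

## Appendix C. Proof of Theorem 4

We translate coordinates freely and keep the notation (9).

**Small step-sizes: $\eta<\eta_K$.** We use a long, shallow slope, which is a standard device (see, e.g., Drori and Shamir, 2020). Let $a=\sqrt{3\Delta\rho_K}$. For large $K$, $\omega(2\Delta/a)\ge a$. Define $h_a$ like $h$, with $\min\{\omega,a\}$ in place of $\omega$. For a unit vector $e$, the functions
$$f_\pm(w)=h_a\big(w-w^0\mp(3\Delta/a)e\big)$$
are convex and satisfy **A1**. Their gradients have norm at most $a/3$, with equality at distance $2\Delta/a$ or more from the minimizer. In $K$ steps, the gradient terms move the iterate by at most $K\eta a/3\le\Delta/a$.

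With zero noise, every gradient along the run therefore has norm $a/3$. This proves (b) for $\eta<\eta_K$.

For (a), run SGD on $f_+$ and on $f_-$ with the same noise. The two runs stay within $2\Delta/a$ of each other, while the two minimizers are $6\Delta/a$ apart. At each time, at least one run is thus at distance $2\Delta/a$ or more from its own minimizer. Hence one of the two functions has $R_K\ge a^2/18=\Delta\rho_K/6$.

**Preparation for $\eta\ge\eta_K$.** Fix $s_*>0$ with $Ms_*^\gamma\le G$ and $s_*\omega(s_*)\le\Delta$. Fix $\eta_0>0$ such that $r\le s_*$ and $n_0\ge1$ for all $\eta\le\eta_0$. For such $\eta$, evaluating the geometric sum gives
$$\sum_{m:\ s_m\le s_*}\omega_m^2q_m=\varepsilon^2\sum_{m:\ 2^{\gamma m}\varepsilon\le\omega(s_*)}2^{\gamma(2-\nu)m}\ge c\,\Phi(\eta).\tag{12}$$
If $\nu>2$, the term $m=0$ alone suffices.

**Part (a) for $\eta\ge\eta_K$.** First let $\eta=\eta_K$. For $s_m\le s_*$, take $n=\lfloor n_m\rfloor\ge n_m/2$. Since $K\eta_K\to\infty$, we have $n<K$ for all these $m$ once $K$ is large. Applying (5) with $\lambda=q_m^{-1/\alpha}$ gives
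$$\mathbb P(\eta\|S_{0,n}\|>s_m/2)\ge c_0q_m .$$
Hence $B(s_m)\ge c_0q_m\omega_m/2$. By Theorem 5(b) and (12), SGD on $h$ has $R_K\ge c\,\Phi(\eta_K)\ge c'\rho_K$.

Now let $\eta=\beta\eta_K$ with $\beta\ge1$. The function $f(w)=\beta h(w/\beta)$, with $w^0=0$, satisfies **A1**. The sequence $w^k/\beta$ is SGD on $h$ with step-size $\eta_K$, and $\nabla f(w^k)=\nabla h(w^k/\beta)$. So $R_K$ is unchanged.

**Part (b) for $\eta_K\le\eta\le\eta_0$.** Identify a plane in $\mathbb R^d$ with $\mathbb C$, and take $f=h$ and $w^0=s_*$. Without noise, the iterates follow $t\mapsto t-\eta\,\omega(t)/3$. While $t\ge r$, each step decreases $t$ by at least $\eta\varepsilon/3$ and at most $t/3$. So for each $m$ with $s_m\le s_*$, there is a first time $k_m$ at which the noiseless iterate takes a value $t_m\in[s_m,\frac32s_m]$.

In *scenario $m$*, let $U_k=0$ for $k<k_m$, and for $k\ge k_m$ let
$$U_k=A_me^{\mathrm i(k-k_m)/n_m},\qquad A_m=\frac{t_m(1-e^{\mathrm i/n_m})}\eta-\frac{\omega(t_m)}3 .$$
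Substitution in (1) shows that $w^k=t_me^{\mathrm i(k-k_m)/n_m}$ for $k\ge k_m$. Hence $\|\nabla f(w^k)\|\ge\omega_m/3$ for all $k$.

We have $|A_m|\le2\omega_m$ and $1/\sin(1/(2n_m))\le3n_m$. Summing the geometric series and using (9),
$$\|S_{i,n}\|\le2\omega_m\min\{n,3n_m\}\le6\,\omega_mn_m^{1-H}n^H=6\sigma q_m^{-1/\alpha}n^H .$$

Select scenario $m$ with probability $c_1q_m$, where $c_1=6^{-\alpha}(1-2^{-\alpha\kappa})$. Since $q_m=2^{-\alpha\kappa m}$, these probabilities sum to less than one. With the remaining probability, use zero noise. Then
$$\mathbb P(\|S_{i,n}\|>t)\le c_1\sum_mq_m\mathbb 1\{q_m<(6\sigma n^H/t)^\alpha\}\le(\sigma n^H/t)^\alpha,$$
so **A2** holds. By (12) and the monotonicity of $\Phi$ on $(0,\eta_0]$,
$$\mathbb E\min_{k<K}\|\nabla f(w^k)\|^2\ge\frac{c_1}9\sum_{m:\ s_m\le s_*}q_m\omega_m^2\ge c\,\Phi(\eta_K)\ge c'\rho_K .$$

**Part (b) for $\eta>\eta_0$.** Keep $f=h$ and $w^0=s_*$. The noise $U_k=(-1)^k\big(2s_*/\eta-\omega(s_*)/3\big)$ produces $w^k=(-1)^ks_*$. Its sums are bounded by $b=2s_*/\eta_0+\omega(s_*)$. Use this noise with probability $\min\{1,(\sigma/b)^\alpha\}$, and zero noise otherwise. Then **A2** holds, and $\mathbb E\min_k\|\nabla f(w^k)\|^2$ is bounded below by a positive constant. ∎

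## Appendix D. Proof of Proposition 1

For $p\in(1,2]$ and Euclidean vectors $x\neq0$ and $y$,
$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2^{2-p}\|y\|^p$$
(see Fatkhullin et al., 2025, inequality (3)). For martingale differences $Z_l$, this gives the vector form of the inequality of von Bahr and Esseen (1965):
$$\mathbb E\Big\|\sum_lZ_l\Big\|^p\le2\sum_l\mathbb E\|Z_l\|^p.\tag{13}$$

**(a)** Apply (13) and Markov's inequality.

**(b)** The sum $S_{i,n}$ has the law of $n^HX_1$. The $\mathcal S\alpha\mathcal S$ tail asymptotics give $\mathbb P(\|X_1\|>t)\asymp\min\{1,t^{-\alpha}\}$. This yields both **A2** and (5).

**(c)** Take $U_{i,j}=U(w^i,\xi_j)$, which satisfies (4). By Markov's inequality, it suffices to show that $\|S_{i,n}\|_{L^p}\le C_p\sigma_0\tau^{1-1/p}n^{1/p}$. For $n\le\tau$, this follows from the triangle inequality.

For $n>\tau$ we use the Poisson equation, as in Benveniste et al. (1990). Let $Q=P^\tau$ and $\bar U(\xi)=\sup_w\|U(w,\xi)\|$. By submultiplicativity, $\|Q^m(\xi,\cdot)-\pi\|_{\rm TV}\le2^{-m}$. Hölder's inequality for the measure $|Q^m(\xi,\cdot)-\pi|$ gives
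$$\sup_w\|Q^mU(w,\xi)\|\le(2^{1-m})^{1-1/p}\big(Q^m\bar U^p(\xi)+\sigma_0^p\big)^{1/p}.$$
Hence $\hat U=\sum_{m\ge0}Q^mU$ satisfies $U=\hat U-Q\hat U$, and $\sup_w\|\hat U(w,\cdot)\|$ has $L^p(\pi)$ norm at most $C_p\sigma_0$.

Split the window into $\tau$ arithmetic progressions of difference $\tau$, each with $N\le2n/\tau$ terms. Let $\zeta_0,\zeta_1,\dots$ be the chain along one of them. Then
$$\sum_{l<N}U(w^i,\zeta_l)=\hat U(w^i,\zeta_0)-\hat U(w^i,\zeta_N)+\sum_{l<N}\big[\hat U(w^i,\zeta_{l+1})-Q\hat U(w^i,\zeta_l)\big].$$
The iterate $w^i$ is determined by $\xi_0,\dots,\xi_{i-1}$, so the brackets are martingale differences. By (13), the left side has $L^p$ norm at most $C_p'\sigma_0N^{1/p}$. Adding the $\tau$ progressions gives the required bound.

**(d)** Let $U_{i,j}=\nabla f^{(l_j)}(w^i)-\nabla f(w^i)$, where $l_j$ is the index used at time $j$. This satisfies (4). Complete epochs contribute zero to $S_{i,n}$. There are at most two incomplete epochs, and each contributes at most $\sigma_0$ in norm. ∎

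## References

- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965.
- A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- P. Billingsley. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.
- D. L. Burkholder and R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Mathematica*, 1970.
- S. Chandak, A. Yadav, A. Ozgur, and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648, 2026.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- I. Fatkhullin, F. Hübler, and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025 (revised 2026).
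- A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan. Gradient descent with linearly correlated noise: theory and applications to differential privacy. *NeurIPS*, 2023.
- A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. *ICML*, 2024.
- Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.
- Z. Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: optimal convergence without gradient clipping. *ICLR*, 2025.
- Y. Lu, S. Y. Meng, and C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.
- H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.
- K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
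- G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.
- D. Sarkar, A. Chakrabartty, and V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.
- U. Şimşekli, M. Gürbüzbalaban, T. H. Nguyen, G. Richard, and L. Sagun. On the heavy-tailed theory of stochastic gradient descent for deep neural networks. arXiv:1912.00018, 2019.
- R. Yamada, N. Sato, and H. Iiduka. Vanilla SGD with momentum survives heavy-tailed noise: convergence analysis without gradient clipping or normalization. arXiv:2607.08104, 2026.
- J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.
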